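# No Regret and Bayes Coarse Correlated Equilibrium: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lomys and Magnolfi (2024) show that repeated play in a game with incomplete information has asymptotic no regret if and only if its empirical distribution converges almost surely to the set of Bayes coarse correlated equilibria. This note proves both directions at once, in two short steps. The proof tracks one number, the largest violation of an equilibrium constraint, which equals the larger of regret and sampling error. It needs no conditional frequencies, limit distributions, or full-support assumptions. The argument extends to dependent states and internal regret, and a refinement gives finite-sample bounds.

**Keywords:** Regret Minimization; Bayes (Coarse) Correlated Equilibrium; Error Bounds.

**JEL Classification:** C7; D8.

## 1 Introduction

Pricing and bidding algorithms are often designed to keep their regret small. To interpret the data they generate, a researcher needs to know what small regret implies for the frequencies of play. Lomys and Magnolfi (2024, hereafter LM) answer this question with their Theorem 1: asymptotic no regret (ANR) is equivalent to convergence of the empirical distribution to the set of Bayes coarse correlated equilibria (BCCEs). Their identification strategy rests on this equivalence.

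In this note, I give a shorter proof of that theorem at full strength. A BCCE satisfies two families of constraints, consistency and coarse obedience. LM extract a convergent subsequence of empirical distributions, verify each family at its limit by a separate argument, and then prove the converse. I merge the two families into one function, the *equilibrium gap*, which records the largest violation of any constraint. In every period and on every path,

$$\text{gap of the empirical distribution}=\max\{\text{regret},\ \text{sampling error}\}.$$

The sampling error involves only signals and states, so it vanishes however the agents play. The gap and the distance to the set of BCCEs are continuous functions with the same zeros on a compact set, so either one tends to zero exactly when the other does. These observations make up the whole proof.

**Related Literature.** The theorem is due to LM, and their Appendix A.1 is the closest earlier proof. A version for internal regret appears in Lomys, Magnolfi, and Roncoroni (2021). The equilibrium concept is a coarse form of that in Bergemann and Morris (2016).

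For complete information, the link between regret and equilibrium goes back to Foster and Vohra (1997) and Hart and Mas-Colell (2000); Hartline (2026) gives a survey. Like LM, I use the observation in Section 3 of Hart and Mas-Colell (2000) that average gains from deviating are linear in the empirical distribution. Their setting has no consistency constraints, and there my argument amounts to a rephrasing of theirs. Hartline, Syrgkanis, and Tardos (2015, Lemma 10) treat independent private values through subsequences and conditional frequencies, and D'Andrea and Light (2026) treat stochastic games. Both papers use different equilibrium concepts.

The tools below are classical. Summarizing equilibrium conditions by a gap function is an idea associated with Nikaidô and Isoda (1955), the compactness step is textbook analysis, and the upper bound in Section 4 is an instance of Hoffman's (1952) error bound. The contribution is to show that incomplete information costs only one extra term in the gap and one use of the law of large numbers.

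**Road Map.** Section 2 sets up the model. Section 3 states the theorem and compares the two proofs. Section 4 adds finite-sample bounds, and Section 5 concludes. Appendix A contains the proofs, with the complete proof of the main theorem in A.1. Appendices B and C cover two extensions.

## 2 Model

The model is that of LM. The structural parameters stay at their true value throughout, so I drop them from the notation.

### 2.1 Strategic Interaction

**Stage Game.** There are finitely many agents and a finite set of states $\Theta$. Agent $i$ has a finite action set $A_i$, a finite signal set $T_i$, and a payoff function $u_i\colon A\times\Theta\to\mathbb R$, where $A:=\prod_i A_i$ and $T:=\prod_i T_i$. States have distribution $\psi\in\Delta(\Theta)$, and signal profiles have distribution $\pi(\cdot\mid\theta)\in\Delta(T)$ in state $\theta$. Write

$$X:=A\times T\times\Theta,\qquad p(t,\theta):=\pi(t\mid\theta)\psi(\theta).$$

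LM take $\psi$ and $\pi$ to have full support. That restriction is not needed here.

**Dynamic Environment.** In period $n=1,2,\dots$, Nature makes a fresh draw of $\theta_n$ from $\psi$ and then of $t_n$ from $\pi(\cdot\mid\theta_n)$. Thus the pairs $(t_n,\theta_n)$ are i.i.d. with law $p$. The agents then choose an action profile $a_n$, by any procedure and with any information. Let $x_n:=(a_n,t_n,\theta_n)$.

### 2.2 Asymptotic No Regret

For an agent $i$, a signal $\tau\in T_i$, and an action $b\in A_i$, the gain from switching to $b$ at signal $\tau$ is

$$g_{i,\tau,b}(a,t,\theta):=\big[u_i((b,a_{-i}),\theta)-u_i(a,\theta)\big]\,\mathbf 1\{t_i=\tau\}.$$

**Definition 1 (Regret and ANR).** *After $N$ periods, the regret of agent $i$ at signal $\tau$ is*

$$R_N(i,\tau):=\max\Big\{0,\ \max_{b\in A_i}\frac1N\sum_{n=1}^N g_{i,\tau,b}(x_n)\Big\}.$$

*Play has ANR if $\limsup_N R_N(i,\tau)\le 0$ almost surely for every $i$ and $\tau$.*

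This agrees with LM's Definitions 1 and 2. They subtract the average realized payoff after maximizing over $b$, which gives the same number because that payoff does not depend on $b$.

## 3 Convergence under Asymptotic No Regret

### 3.1 Bayes Coarse Correlated Equilibrium

**Definition 2 (BCCE).** *A distribution $\nu\in\Delta(X)$ is a BCCE if it satisfies:*

1. *Consistency: $\sum_a\nu(a,t,\theta)=p(t,\theta)$ for every $(t,\theta)$.*
2. *Coarse obedience: $\sum_x g_{i,\tau,b}(x)\nu(x)\le0$ for every $(i,\tau,b)$.*

Let $E$ be the set of BCCEs and $Q$ the set of their marginals on $A$, called BCCE predictions.

### 3.2 Asymptotic No Regret and Static Equilibria

The empirical distribution after $N$ periods is $Z_N(x):=\frac1N\sum_{n=1}^N\mathbf 1\{x_n=x\}$. Its marginals on $A$ and on $T\times\Theta$ are $q_N$ and $p_N$. Define the *largest regret* and the *sampling error* by

$$R_N:=\max_{i,\tau}R_N(i,\tau),\qquad S_N:=\max_{t,\theta}|p_N(t,\theta)-p(t,\theta)|.$$

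Let $d$ denote Euclidean distance from a point to a set, with $d(\cdot,\emptyset)=\infty$.

**Theorem 1 (Convergence under ANR; LM, Theorem 1).** *Play has ANR if and only if $d(Z_N,E)\to0$ almost surely.*

Taking the marginal on $A$ is a linear, hence Lipschitz, map that sends $Z_N$ to $q_N$ and $E$ onto $Q$. This gives the form of the result used for identification.

**Corollary 1 (Convergence of Action Frequencies; LM, Corollary 1).** *Under ANR, $d(q_N,Q)\to0$ almost surely.*

**Discussion.** LM's proof is elementary, and it runs through their displays (3)–(13). The proof in Appendix A.1 keeps the linear identity in their (8) and dispenses with three other parts.

1. *Conditional frequencies, (3)–(7).* LM factor the frequency of $(t,\theta)$ into a conditional and a marginal frequency. They must then show that each state recurs infinitely often, apply the strong law along the random dates of its visits, and apply it again to the states. Treating $(t_n,\theta_n)$ as a single i.i.d. variable removes the ratio, the random dates, and the use of full support.

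2. *Passage to a limit distribution, (9)–(12).* LM carry each constraint along a convergent subsequence, which depends on the sample path. The gap is evaluated at $Z_N$ itself, so no limit distribution has to be produced or checked. Compactness enters once, in a deterministic statement about the stage game.

3. *A separate converse, (13).* The comparison between gap and distance is symmetric, so the same sentence proves both implications.

The only probabilistic input is Borel's strong law: among independent events of common probability $r$, the fraction of the first $N$ that occur tends to $r$ almost surely. Every proof must use or reprove this fact. Indeed, when each agent has one action, ANR holds trivially and Theorem 1 says exactly that $p_N\to p$ almost surely.

## 4 Finite-Sample Bounds

### 4.1 Distance to the Set of BCCEs

The proof of Theorem 1 uses only the continuity of the gap. Because the gap is also piecewise affine, the equivalence has a quantitative form. This refinement plays no role in proving Theorem 1.

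**Theorem 2 (Distance, Regret, and Sampling Error).** *There are constants $c,C>0$, depending only on the stage game, such that for every $N$ and every history,*

$$c\max\{R_N,S_N\}\le d(Z_N,E)\le C\max\{R_N,S_N\}.$$

*In particular, $\mathbb E[d(Z_N,E)]\le C\big(\mathbb E[R_N]+N^{-1/2}\big)$.*

### 4.2 Illustration: A One-Seller Pricing Problem

Consider one seller with a single signal, two equally likely states, and two prices. In either state, the high price earns $\eta>0$ more than the low price. The only BCCE puts all weight on the high price.

If the seller always charges the high price, then $R_N=0$ and $d(Z_N,E)=\sqrt2\,S_N$, which is positive for every odd $N$. So the sampling error cannot be dropped from the upper bound. If the seller always charges the low price, then $R_N=\eta$ and $d(Z_N,E)\ge1$. Since $S_N\to0$ almost surely, $C\ge1/\eta$. So the constant must depend on the payoffs, even when they are restricted to $[0,1]$.

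## 5 Conclusion

The equilibrium gap of the empirical distribution is the larger of regret and sampling error. LM's convergence theorem follows from this identity, the strong law, and compactness. Since the identity holds path by path, changing the process of states requires only a new argument that the sampling error vanishes. Changing the notion of regret requires only a new list of gain functions.

# Appendix

## A Proofs for Sections 3 and 4

### A.1 Proof of Theorem 1

For $\nu\in\Delta(X)$, define the equilibrium gap

$$F(\nu):=\max\Big\{\max_{i,\tau,b}\sum_x g_{i,\tau,b}(x)\nu(x),\ \ \max_{t,\theta}\Big|\sum_a\nu(a,t,\theta)-p(t,\theta)\Big|\Big\}.\tag{1}$$

It is continuous and nonnegative, and by Definition 2 its zero set is $E$.

**Gap and regret.** For any $g\colon X\to\mathbb R$, we have $\sum_x g(x)Z_N(x)=\frac1N\sum_{n=1}^N g(x_n)$. Substituting into (1) and using $S_N\ge0$ gives

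$$F(Z_N)=\max\{R_N,S_N\}.\tag{2}$$

The pairs $(t_n,\theta_n)$ are i.i.d. with law $p$ on a finite set, so $S_N\to0$ almost surely by the strong law. ANR says that $R_N\to0$ almost surely. By (2), it therefore holds if and only if $F(Z_N)\to0$ almost surely.

**Gap and distance.** Let $D:=\min\{d(\cdot,E),1\}$. This function is also continuous and nonnegative, and its zero set is $E$ because $E=F^{-1}(0)$ is closed. Let $(f,h)$ be either $(F,D)$ or $(D,F)$, and fix $\varepsilon>0$. On the compact set $\{\nu\in\Delta(X):f(\nu)\ge\varepsilon\}$, the continuous function $h$ is positive, hence bounded below by some $\delta>0$. Thus $h(\nu)<\delta$ implies $f(\nu)<\varepsilon$. Consequently, on every path, $F(Z_N)\to0$ if and only if $D(Z_N)\to0$, that is, if and only if $d(Z_N,E)\to0$. ■

### A.2 Proof of Theorem 2

First, $E$ is nonempty. Every finite game has a mixed equilibrium (Nash, 1950). Take one for the game in which each agent $i$ picks a map $T_i\to A_i$ and receives his expected payoff under $p$. The induced law of $(a,t,\theta)$ is consistent. It is coarsely obedient because resetting the map to $b$ at signal $\tau$ is an available deviation.

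By (2), it suffices to compare $F$ with $d(\cdot,E)$ on $\Delta(X)$. Using $|y|=\max\{y,-y\}$, write $F=\max_k\ell_k$ for finitely many affine functions $\ell_k$.

**Lower bound.** The function $F$ has a Lipschitz constant $L>0$ and vanishes on $E$. Hence $F\le L\,d(\cdot,E)$, and $c=1/L$ works.

**Upper bound.** The sets $P_k:=\{\nu\in\Delta(X):\ell_k(\nu)\ge\ell_j(\nu)\text{ for all }j\}$ cover $\Delta(X)$, and $F=\ell_k$ on $P_k$. A bounded set defined by finitely many weak linear inequalities is the convex hull of a finite set (Ziegler, 1995, Theorem 1.1). So $P_k=\operatorname{conv}V_k$ with $V_k$ finite.

Since $F(v)=0$ implies $d(v,E)=0$, some $C>0$ satisfies $d(v,E)\le CF(v)$ at all the finitely many points $v\in\bigcup_kV_k$. Given $\nu\in P_k$, write it as a convex combination $\nu=\sum_{v\in V_k}w_vv$. The distance to the convex set $E$ is a convex function, so

$$d(\nu,E)\le\sum_v w_v\,d(v,E)\le C\sum_v w_v\,\ell_k(v)=C\ell_k(\nu)=CF(\nu).$$

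**Expectation.** We have

$$\mathbb E[S_N]^2\le\mathbb E[S_N^2]\le\sum_{t,\theta}\frac{p(t,\theta)(1-p(t,\theta))}{N}\le\frac1N.$$

The last claim follows from $\max\{R_N,S_N\}\le R_N+S_N$. ■

## B More General Environments

LM's Appendix B relaxes the model in two ways.

First, payoffs may depend on an additional finite state whose evolution is unrestricted and on which consistency imposes nothing. Treat that state as the action of an extra agent with one signal and zero payoff. This agent has zero regret, and his obedience constraints always hold. Since Section 2 places no restriction on actions, the case is already covered.

Second, the states $\theta_n$ need not be i.i.d. Assume only that:

- their empirical distribution $\psi_N$ converges almost surely to $\psi$, which may assign zero mass to some states;
- $\mathbb P(t_n=t\mid\mathcal H_n)=\pi(t\mid\theta_n)$, where $\mathcal H_n:=\sigma(x_1,\dots,x_{n-1},\theta_n)$.

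The next result is LM's Theorem 5 together with its converse.

**Theorem 3 (Convergence with Dependent States).** *Under these assumptions, play has ANR if and only if $d(Z_N,E)\to0$ almost surely.*

**Proof.** Appendix A.1 uses independence only to show that $S_N\to0$ almost surely. To recover this fact, fix $(t,\theta)$ and set

$$\xi_n:=\mathbf 1\{\theta_n=\theta\}\big(\mathbf 1\{t_n=t\}-\pi(t\mid\theta)\big).$$

Then $\xi_n$ is $\mathcal H_{n+1}$-measurable, $\mathbb E[\xi_n\mid\mathcal H_n]=0$, and $|\xi_n|\le1$. For any such martingale differences and any $\varepsilon>0$, Azuma's (1967) inequality gives

$$\mathbb P\Big(\Big|\sum_{n=1}^N\xi_n\Big|\ge N\varepsilon\Big)\le2e^{-N\varepsilon^2/2}.$$

These bounds are summable in $N$. By the Borel–Cantelli lemma,

$$p_N(t,\theta)-\pi(t\mid\theta)\psi_N(\theta)=\frac1N\sum_{n=1}^N\xi_n\to0\quad\text{almost surely.}$$

Since $\psi_N\to\psi$ almost surely, $S_N\to0$ almost surely. ■

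## C Internal Regrets and Bayes Correlated Equilibria

For $b,b'\in A_i$, the gain from replacing action $b'$ by $b$ at signal $\tau$ is

$$g_{i,\tau,b',b}(a,t,\theta):=g_{i,\tau,b}(a,t,\theta)\,\mathbf 1\{a_i=b'\}.$$

Internal regrets are the positive parts of the time averages of these functions. Bayes correlated equilibria are the consistent distributions under which each of these functions has nonpositive mean. Let $\overline E$ be the set of such distributions.

**Theorem 4 (Convergence under No Internal Regret; LM, Theorem 6).** *All internal regrets tend to zero almost surely if and only if $d(Z_N,\overline E)\to0$ almost surely.*

**Proof.** Use the functions $g_{i,\tau,b',b}$ in (1). The zero set of $F$ becomes $\overline E$, and (2) holds with $R_N$ equal to the largest internal regret. Both steps of Appendix A.1 then apply unchanged. ■
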